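\documentclass{article}
\usepackage[total={5.95in,7.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[pdfborder={0 0 0}]{hyperref}
\theoremstyle{plain}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\x{\mathbf{x}}
\def\c{\mathbf{c}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}

\begin{document}

\title{Exactness Thresholds of Quadratically Regularized Transport on Grids: Polynomial for Two Marginals, Exponential for Three in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quadratic regularization of a linear program becomes exact once the inverse regularization parameter passes a finite threshold. We determine the worst-case growth of this threshold for optimal transport with quadratic cost between $k$ histograms on a grid of $n^d$ pixels, with densities within $\delta\in(0,1)$ of the uniform one. For fixed $d,k,\delta$, it is of order $n^{k+1}$ if $d=1$, of order $n^{2d+2}$ if $d\ge2$ and $k=2$, and $\exp(\Theta(n^d))$ if $d\ge2$ and $k\ge3$. In the last case, the lower bound holds on a whole ball of marginals of inverse polynomial radius. On that ball, quadratically and entropically regularized Wasserstein barycenters remain at a constant total variation distance from every exact barycenter while the parameter runs from a power of $n$ to an exponential of $n^d$. The construction also shows that every nonempty rational polytope is affinely isomorphic to a coordinate projection of the set of barycenters of three nearly uniform planar images of polynomial size.
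\end{abstract}

\section{Introduction}

Let $G=\{1,\dots,n\}^d$ be a grid of $N=n^d$ pixels, where pixel $x$ stands for the point $x/n$ of the unit cube. Let $\mu_1,\dots,\mu_k$ be strictly positive probability vectors (histograms) on $G$, let $\Gamma$ be the set of their couplings, and put $P=\mu_1\otimes\dots\otimes\mu_k$. We consider the transport problem
\begin{equation}\tag{MOT}\label{MOT}
\text{minimize}~~\langle\c,\gamma\rangle\quad\text{over}~~\gamma\in\Gamma,\qquad\text{where}\quad \c(\x)=\frac1{n^2}\sum_{i<j}|x_i-x_j|^2
\end{equation}
for $\x=(x_1,\dots,x_k)\in G^k$, together with its quadratic regularization
\begin{equation}\tag{QMOT}\label{QMOT}
\text{minimize}~~\langle\c,\gamma\rangle+\frac1\eta\sum_{\x\in G^k}\frac{\gamma(\x)^2}{P(\x)}\quad\text{over}~~\gamma\in\Gamma .
\end{equation}
For $k=2$, \eqref{MOT} computes the squared Wasserstein distance. For general $k$ it computes the Wasserstein barycenter \cite{AC,GS}. By a theorem of Mangasarian and Meyer \cite{MM}, there is a finite threshold $\eta^*$ from which on the solution $\gamma^\eta$ of \eqref{QMOT} solves \eqref{MOT}. We ask how large $\eta^*$ can be in terms of the resolution $n$.

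Gonz\'alez-Sanz and Nutz \cite{GN} expressed the threshold of a general linear program as a maximum over its vertices. They raised the question of its dependence on the number of data points and obtained $\eta^*=2n^3$ for two uniform marginals on the one-dimensional grid. They also named multi-marginal transport and barycenters among the problems covered by their formula. For uniform marginals the threshold is indeed polynomial for all $d$ and $k$ (Example~\ref{ex:uniform}). This suggests that a polynomially small regularization suffices at least for nearly uniform histograms.

Theorem~\ref{th:main} shows exactly when that is true. Over histograms with densities in $[1-\delta,1+\delta]$, the largest threshold is of order $n^{k+1}$ on the line and of order $n^{2d+2}$ for two marginals in higher dimension. In all remaining cases it is exponential in the number of pixels. Three images of size $n\times n$ can thus require a regularization as small as $e^{-\theta n^2}$. Sixteen gray levels are enough, and the phenomenon survives every perturbation of the images of a suitable inverse polynomial size (Theorem~\ref{th:robust}). Moreover, exactness does not fail narrowly: over an exponentially long range of parameters, a constant fraction of the mass of the regularized barycenter is misplaced. The same holds for entropic regularization (Theorem~\ref{th:bary}).

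The mechanism is as follows. Between nearly uniform histograms, mass only needs to move by one pixel, and \eqref{MOT} reduces to a flow problem with three colors. We draw wires in the images that copy and add flows, and we certify by an explicit dual solution that optimal couplings do not leave the wires. A chain of order $N$ elements, each halving a signal, then lets an exponentially small cost decide the position of a constant fraction of the mass. The same wires can encode any rational polytope (Proposition~\ref{pr:universal}).

Histograms on a common grid are the usual input of regularized transport in imaging \cite{BCCNP,BSR}. The closest results on thresholds after \cite{GN} concern random costs. Friedlander, Kubal, Plan and Scott \cite{FKPS} bound the threshold for Gaussian cost vectors, and Friedlander \cite{F} gives a smoothed analysis over polytopes with $0/1$ vertices; both obtain polynomial bounds for the assignment problem. Here the cost is fixed by the geometry, and only the marginals vary. For entropic regularization, exponential convergence is due to Cominetti and San Mart\'in \cite{CSM}. Weed \cite{W} made it explicit in terms of the gap between optimal and suboptimal vertices, and we shall see that this gap can be exponentially small for barycenters.

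It is known that three marginals are combinatorially harder than two. The constraint matrix is no longer totally unimodular \cite{LHCJ}, and De Loera and Onn \cite{DO} showed that every rational polytope is a face of a three-index transportation polytope. For freely chosen cost tables, their theorem already leads one to expect very large thresholds. Our way of copying a variable along a cycle is taken from their work and from reductions to three-dimensional matching \cite{DF}. Planar point configurations encoding such matchings appear in \cite{SW}, and Borgwardt and Patterson \cite{BP} used them to show that finding a sparse barycenter of three planar measures is NP-hard. The colored flow problem is a discrete form of the Wasserstein median problem of \cite{CCE}. What is new here is the realization by nearly uniform histograms with the quadratic cost, its stability under perturbation, and the resulting sharp growth rates.

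Section~\ref{se:main} states the results on the threshold, and Section~\ref{se:bary} applies the construction to barycenters. Section~\ref{se:proofs} contains the proofs.

\section{Main Results}\label{se:main}

Let $n,k\ge2$. We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $\|\cdot\|_1$ for the total variation norm of a measure. For a tuple of measures, $\|\cdot\|_1$ is the sum of the norms. Given $\delta\in(0,1)$, the nearly uniform histograms are
$$
\cH_\delta=\big\{\mu \text{ probability on } G:\ |N\mu(x)-1|\le\delta\text{ for all }x\in G\big\}.
$$
Let $\gamma^*$ be the solution of \eqref{MOT} with the smallest penalty $\sum\gamma^2/P$. We recall the following facts from \cite[Lemma~2.1 and Theorem~2.5]{GN}, applied with the inner product of $L^2(1/P)$.

\begin{Lemma}\label{le:foc}
A coupling $\gamma$ equals $\gamma^\eta$ if and only if it minimizes the linear function $\langle\c+\frac{2\gamma}{\eta P},\,\cdot\,\rangle$ over $\Gamma$. There is $\eta^*=\eta^*(\mu_1,\dots,\mu_k)\in[0,\infty)$ such that $\gamma^\eta$ solves \eqref{MOT} if and only if $\eta\ge\eta^*$, and then $\gamma^\eta=\gamma^*$.
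\end{Lemma}

\begin{Example}\label{ex:uniform}
If all marginals are uniform, then
$$\eta^*=\frac{2}{k-1}\,n^{(k-1)d+2}.$$
Indeed, $\gamma^*$ is uniform on the diagonal, where $\gamma^*/P=N^{k-1}$. By Lemma~\ref{le:foc}, $\eta\ge\eta^*$ means that $\langle\c,\gamma\rangle$ is at least $2N^{k-1}/\eta$ times the off-diagonal mass of $\gamma$, for all $\gamma\in\Gamma$. Off the diagonal we have $\c\ge(k-1)/n^2$. Equality holds on the off-diagonal part of the coupling obtained from $\gamma^*$ by exchanging two adjacent pixels in the first coordinate.
\end{Example}

Our main result describes the worst-case threshold
$$
\bar\eta_n=\sup\big\{\eta^*(\mu_1,\dots,\mu_k):\ \mu_1,\dots,\mu_k\in\cH_\delta\big\}.
$$

\begin{Theorem}\label{th:main}
Fix $d\ge1$, $k\ge2$ and $\delta\in(0,1)$. There are constants $\theta,K>0$, depending only on $d,k,\delta$, such that the following holds for all large $n$.
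\begin{enumerate}[label=(\alph*)]
\item If $d=1$, then $\ \frac{2}{k-1}\,n^{k+1}\le\bar\eta_n\le 2(1-\delta)^{1-k}\,n^{k+1}$.
\item If $d\ge2$ and $k=2$, then $\ \theta\, n^{2d+2}\le\bar\eta_n\le\frac{6}{1-\delta}\,n^{2d+2}$.
\item If $d\ge2$ and $k\ge3$, then $\ \exp(\theta n^d)\le\bar\eta_n\le\exp(Kn^d)$.
\end{enumerate}
\end{Theorem}

The lower bound in (c) needs neither degenerate marginals nor marginals specified to high precision.

\begin{Theorem}\label{th:robust}
Fix $d\ge2$, $k\ge3$ and $\delta\in(0,1)$. There is $\theta>0$ such that for all large $n$ there are histograms $\bar\mu_1,\dots,\bar\mu_k$, each taking at most $16$ values, with the following property. Whenever probability vectors $\mu_1,\dots,\mu_k$ satisfy
\begin{equation}\label{eq:ball}
\sum_{i=1}^k\|\mu_i-\bar\mu_i\|_1\le\theta\, n^{-d-2},
\end{equation}
they belong to $\cH_\delta$ and $\eta^*(\mu_1,\dots,\mu_k)\ge e^{\theta N}$. Moreover, every solution $\gamma$ of \eqref{MOT} then satisfies
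$$
\|\gamma^\eta-\gamma\|_1\ge\theta\qquad\text{for all }\ n^{kd+3}\le\eta\le e^{\theta N}.
$$
\end{Theorem}

\begin{Remark}
Let $\Delta$ be the difference between the cost of the best suboptimal vertex of $\Gamma$ and the optimal cost. By \cite[Corollary~2.6]{GN}, $\eta^*\le2BD/\Delta$, where $B$ and $D$ are the largest norm and the diameter of $\Gamma$ in $L^2(1/P)$. On $\cH_\delta$, both are at most a constant times $N^{(k-1)/2}$. Thus $\Delta$ is exponentially small in $N$ throughout the ball \eqref{eq:ball}, although $n^2\c$ is integer valued.
\end{Remark}

\section{Application to Wasserstein Barycenters}\label{se:bary}

A barycenter of $\mu_1,\dots,\mu_k$ is a probability measure $\nu$ on $\R^d$ minimizing $\sum_iW_2^2(\nu,\mu_i)$. For a measure $\gamma$ on $G^k$, let $\bar\gamma$ be its image under the mean $\x\mapsto(x_1+\dots+x_k)/(kn)$. The barycenters are exactly the measures $\bar\gamma$ where $\gamma$ solves \eqref{MOT}; see \cite{AC,ABM}. We call $\bar\gamma^\eta$ the quadratically regularized barycenter. The entropically regularized barycenter is defined in the same way, with the penalty in \eqref{QMOT} replaced by $\sum\gamma\log(\gamma/P)$.

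\begin{Theorem}\label{th:bary}
In Theorem~\ref{th:robust}, $\theta$ and $\bar\mu_1,\dots,\bar\mu_k$ can be chosen such that the following also holds under \eqref{eq:ball}. If $n^{kd+3}\le\eta\le e^{\theta N}$ and $\nu^\eta$ is the quadratically or the entropically regularized barycenter, then
$$\|\nu^\eta-\nu\|_1\ge\theta\qquad\text{for every barycenter }\nu.$$
\end{Theorem}

The next result shows that the difficulty is not particular to these two penalties.

\begin{Proposition}\label{pr:unstable}
Fix $d\ge2$, $k\ge3$ and $\delta\in(0,1)$. There is $\theta>0$ such that for all large $n$ there are $\mu,\mu'\in\cH_\delta^k$ with $\|\mu-\mu'\|_1\le e^{-\theta N}$ and $\|\nu-\nu'\|_1\ge\theta$ for all barycenters $\nu$ of $\mu$ and $\nu'$ of $\mu'$.
\end{Proposition}

Consequently, any method that returns a measure within $\theta/4$ of a barycenter for all inputs in $\cH_\delta^k$ has Lipschitz constant at least $\frac\theta2e^{\theta N}$ for $\|\cdot\|_1$. Behind these results is the fact that three images can simulate arbitrary linear constraints.

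\begin{Proposition}\label{pr:universal}
Fix $\delta\in(0,1)$ and let $d=2$, $k=3$. Let $Q=\{s\in[0,1]^J: Hs=h\}$ be nonempty, where $H$ is an integer matrix and $h$ a rational vector. One can construct in polynomial time a resolution $n$, histograms $\mu_1,\mu_2,\mu_3\in\cH_\delta$, points $\xi_1,\dots,\xi_J\in\R^2$ and a number $\lambda>0$ such that
$$
\big\{(\nu(\{\xi_1\}),\dots,\nu(\{\xi_J\})):\ \nu\text{ is a barycenter of }\mu_1,\mu_2,\mu_3\big\}=\lambda Q .
$$
In particular, $n$ is polynomial in the binary size of $(H,h)$.
\end{Proposition}

After introducing slack variables and rescaling, every nonempty rational polytope has the form of $Q$.

\begin{Remark}
These are worst-case statements, and we make no claim about typical images. The distances are in total variation and detect discrepancies at the scale of one pixel; we do not claim a macroscopic error in $W_2$. Nor do the results obstruct the approximation of the optimal value, for which polynomial $\eta$ suffices.
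\end{Remark}

\section{Proofs}\label{se:proofs}

The letter $C$ and the constants in $O(\cdot)$ depend only on $d$ and $k$. We often use unnormalized marginals $a=(a_1,\dots,a_k)$ with a common total mass $M$. A \emph{plan} is a nonnegative measure on $G^k$; dividing a plan with marginals $a$ by $M$ gives a coupling of the histograms $a_i/M$.

\begin{proof}[Proof of Theorem~\ref{th:main}, except for the lower bound in (c)]
Since $\gamma(\x)\le\mu_1(x_1)$, every coupling of histograms in $\cH_\delta$ satisfies
$$0\le\gamma/P\le R:=(N/(1-\delta))^{k-1}.$$

\emph{Step 1.} Let $d=1$. The lower bound is Example~\ref{ex:uniform}. The comonotone coupling $\gamma$ minimizes $\langle f,\cdot\rangle$ over $\Gamma$ whenever all mixed second differences $f(\x+e_i+e_j)-f(\x+e_i)-f(\x+e_j)+f(\x)$, $i\ne j$, are nonpositive \cite{BBPP}. These differences equal $-2/n^2$ for $\c$ and are at most $2R$ for $\gamma/P$. Hence $\gamma$ solves \eqref{MOT}, and Lemma~\ref{le:foc} gives $\gamma=\gamma^\eta$ for $\eta\ge2n^2R$. This proves (a).

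\emph{Step 2.} Let $D$ be the largest absolute value of a minor of the matrix mapping a measure on $G^k$ to its marginals. This $0/1$ matrix has $kN$ rows, and $k$ ones in each column. Thus $D\le k^{kN/2}$ by Hadamard's inequality, and $D=1$ for $k=2$ by total unimodularity.

Every vector in the kernel of a matrix is a nonnegative combination of kernel vectors of minimal support whose nonzero entries have the same signs as its own \cite{R}. Apply this to $\gamma-\gamma^*$ for $\gamma\in\Gamma$. By Cramer's rule, each term can be scaled to an integer vector $z$ with $\|z\|_1\le(kN+1)D$. By the sign condition, $\gamma^*+sz\in\Gamma$ for small $s>0$, so that $\langle\c,z\rangle\ge0$. If $\langle\c,z\rangle=0$, the definition of $\gamma^*$ gives $\langle\gamma^*/P,z\rangle\ge0$. Otherwise $\langle\c,z\rangle\ge n^{-2}$, while $\langle\gamma^*/P,z\rangle\ge-R\|z\|_1$. Lemma~\ref{le:foc} now yields $\eta^*\le2n^2R(kN+1)D$, which gives the upper bounds in (b) and (c).

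\emph{Step 3.} Let $d\ge2$ and $k=2$. Take a Hamiltonian cycle of the grid $\{1,\dots,2\lfloor n/4\rfloor\}^d$ and dilate it by two. This gives a cycle in $G$ in which only consecutive vertices are adjacent pixels. Removing two consecutive vertices leaves a path $p_1,\dots,p_{2l}$ with $l\ge N/C$ and $|p_1-p_{2l}|\le3$. Let $a_1=1+\delta$ on the points $p_{2i-1}$, let $a_2=1+\delta$ on the points $p_{2i}$, and let both equal $1$ elsewhere. The normalized marginals are in $\cH_\delta$.

Put $\phi(p_{2i-1})=\frac12$, $\phi(p_{2i})=-\frac12$, and $\phi=0$ elsewhere. Then $\phi(x)-\phi(x')\le|x-x'|^2$, with equality only on the diagonal and on the pairs $(p_{2i\pm1},p_{2i})$ along the path. Exactly one plan with marginals $a$ is carried by these pairs: it has mass $1$ at each diagonal point and mass $\delta$ at each $(p_{2i-1},p_{2i})$. By duality, it is the unique optimal plan.

Let $z$ equal $-1$ at $(p_{2i-1},p_{2i})$ and $+1$ at $(p_{2i+1},p_{2i})$ for $1\le i\le l$, where $p_{2l+1}=p_1$. This is a feasible direction at $\gamma^*$, with
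$$\langle\c,z\rangle\le8/n^2,\qquad\langle\gamma^*/P,z\rangle=-lM\delta/(1+\delta)^2.$$
As $M\ge N$, Lemma~\ref{le:foc} yields $\eta^*\ge\delta n^2N^2/C$.
\end{proof}

From now on, $d\ge2$ and $k\ge3$. We first explain how to encode linear equations in histograms.

A \emph{system} consists of a finite set $V$ of \emph{terminals} and three partitions $\cA_1,\cA_2,\cA_3$ of $V$. The blocks of $\cA_i$ have \emph{color} $i$, and blocks of different colors are always regarded as distinct. Given numbers $b=(b_A)$ indexed by the blocks, a \emph{solution} is a vector $y\in[0,\infty)^V$ such that $y(A):=\sum_{p\in A}y(p)=b_A$ for all blocks $A$.

A \emph{drawing} of the system places $V$ in $\Z^d$ and assigns to each block $A$ a finite tree $T_A$ in the nearest-neighbor lattice, colored like $A$, such that
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item the terminals on $T_A$ are exactly the points of $A$, and they have degree one in $T_A$;
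\item trees of the same color have no common vertex, and no two trees have a common edge;
\item only terminals lie on trees of all three colors.
\end{enumerate}
Given a drawing, we dilate it by four, so that each edge becomes a path of four edges, and we suppose that the result lies in $G$. From here on, $V$ and $T_A$ refer to the dilated drawing. A pixel $x$ is \emph{even} or \emph{odd} according to the sum of its coordinates, and we put $\sigma(x)=1$ or $-1$, respectively. Terminals are even. An odd vertex of a tree has degree two, lies on no other tree, and its remaining neighbors in $G$ lie on no tree. Those neighbors have two coordinates that are not multiples of four. Hence a pixel outside the trees is adjacent to at most two odd tree vertices.

Tuples with $x_3=\dots=x_k$ are identified with triples $(x_1,x_2,x_3)$. For a tree edge $e$ of color $i$ with even endpoint $x$ and odd endpoint $o$, let $\x_e$ be the triple with $i$-th entry $o$ and the other two entries $x$.

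\begin{Lemma}\label{le:dual}
There is a function $r(\x)=n^2\c(\x)-\sum_{i=1}^k\psi_i(x_i)$ on $G^k$, with $|\psi_i|\le C$, having the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $\x$, either $r(\x)=0$ or $r(\x)\ge1/(4k)$. We call $\x$ \emph{tight} if $r(\x)=0$.
\item The diagonal tuples and the tuples $\x_e$ are tight.
\item If $\x$ is tight, then $x_3=\dots=x_k$. Moreover, let its \emph{center} $x_0$ be the coordinatewise median of $x_1,x_2,x_3$. For each $i\le3$, either $x_i=x_0$, or $\{x_0,x_i\}$ is a tree edge of color $i$ with even endpoint $x_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $m=k-2$ and define symmetric weights on $\{1,2,3\}$ by $w_{12}=1$ and $w_{13}=w_{23}=m$. Let $\alpha_i=\sum_{j\ne i}w_{ij}$, and let $v_i\in\R^3$ have $i$-th entry $\alpha_i$ and $j$-th entry $-w_{ij}$ for $j\ne i$. Its entries sum to zero. In the norm $\|v\|=\max_j|v^{(j)}|/\alpha_j$ we have $\|v_i\|=1$, and the maximum is attained only at $j=i$.

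Define $\Phi=(\phi_1,\phi_2,\phi_3):G\to\R^3$ as follows. At odd vertices of trees of color $i$, let $\Phi=v_i$. At an even pixel outside the trees, let $\Phi$ be one quarter of the sum of its values at the adjacent odd tree vertices. Elsewhere let $\Phi=0$. Then $\phi_1+\phi_2+\phi_3=0$.

Let $o$ be odd and let $x$ be adjacent to $o$. If $\{o,x\}$ is a tree edge of color $i$, then $\Phi(o)-\Phi(x)=v_i$. If $o$ is on no tree, then $\|\Phi(o)-\Phi(x)\|\le\frac12$. In the remaining case, $o$ is on a tree of some color $i$ and $x$ is on no tree, so that the difference is $\frac34v_i$ or $\frac34v_i-\frac14v_j$ for some $j$. Its norm is less than one, because for $j\neq i$ the vectors $v_i$ and $v_j$ attain their norms in different entries. Thus $\phi_i$ increases by at most $\alpha_i$ in each lattice step, with equality exactly for steps from the even to the odd endpoint of an edge of color $i$.

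Let $x_0$ be the median of $x_1,x_2,x_3$. Then $|x_i-x_j|_1=|x_i-x_0|_1+|x_j-x_0|_1$ for $i\ne j$. As $|t|\le t^2$ for integers $t$,
$$
\sum_{i<j\le3}w_{ij}|x_i-x_j|^2\ \ge\ \sum_{i\le3}\alpha_i|x_i-x_0|_1\ \ge\ \sum_{i\le3}\big(\phi_i(x_i)-\phi_i(x_0)\big)=\sum_{i\le3}\phi_i(x_i).
$$
Denote the difference of the outer terms by $r_3(x_1,x_2,x_3)\in\frac14\Z$. It vanishes on the diagonal and at each $\x_e$. If it vanishes, then $\phi_i$ increases by $\alpha_i$ in every step of a shortest lattice path from $x_0$ to $x_i$. Such steps lead from even to odd pixels, so there is at most one, and it follows an edge of color $i$.

Finally, take $\psi_1=\phi_1$, $\psi_2=\phi_2$ and $\psi_l=\phi_3/m$ for $l\ge3$. Then
$$
r(\x)=\frac1m\sum_{l\ge3}r_3(x_1,x_2,x_l)+\sum_{3\le i<j}|x_i-x_j|^2,
$$
and all claims follow.
\end{proof}

For given marginals, a plan is optimal if and only if it minimizes $\langle r,\cdot\rangle$. The marginals that encode $b$ are defined for $i\le3$ by
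\begin{equation}\label{eq:images}
a^b_i(x)=\begin{cases}1-\sigma(x)\big(\deg_{T_A}(x)-1\big)b_A&\text{if }x\in T_A\text{ for some }A\in\cA_i,\\ 1&\text{otherwise,}\end{cases}
\end{equation}
and by $a_l^b=a_3^b$ for $l>3$. Each $T_A$ has one more even vertex than odd vertices, because its odd vertices have degree two. Since each edge has one endpoint of either parity,
\begin{equation}\label{eq:count}
\sum_{x\in T_A}\sigma(x)\big(\deg_{T_A}(x)-1\big)=-1 .
\end{equation}
In particular, $a_i^b$ has total mass $N+\sum_{A\in\cA_i}b_A$ for $i\le3$.

To a plan $\pi$ we attach the following quantities. Let $\beta(x)$ be the mass of the tight tuples with center $x$. For an edge $e$ of color $i$ with even endpoint $x$ and odd endpoint $o$, the \emph{flow} $f_e$ is the mass of the tight tuples with center $x$ and $x_i=o$. Let $F_i(x)$ be the sum of the flows on the edges of color $i$ at $x$. By Lemma~\ref{le:dual}(c), the restriction of $\pi$ to the tight tuples has marginals
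\begin{equation}\label{eq:marg}
\beta-\sigma F_i,\qquad i=1,2,3.
\end{equation}
Conversely, for any real $\beta$ and $f$, let $\Pi(\beta,f)$ be the signed measure with mass $f_e$ at $\x_e$, mass $\beta(x)$ at $(x,x,x)$ for odd $x$, and mass $\beta(x)-\sum_iF_i(x)$ at $(x,x,x)$ for even $x$. It also has the marginals \eqref{eq:marg}.

For an edge $e$ of $T_A$, let $A_e$ be the set of terminals in the component of $T_A-e$ that contains the even endpoint of $e$. For $y\in\R^V$, extended by zero to $G$, we set
$$\pi[y]=\Pi\big(1+y,\,(y(A_e))_e\big).$$
An edge $e$ is \emph{plain} if it has color $1$ and its even endpoint $x$ lies on only one tree. We then write $\xi_e=(x+(o-x)/k)/n$ for the mean of $\x_e$.

\begin{Lemma}\label{le:encode}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $y\in\R^V$ and $b_A=y(A)$. Then $\pi[y]$ has marginals $a^b$ and is carried by tight tuples. It is nonnegative if $y\ge0$ and all $b_A\le1/(2d)$.
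\item Let $b$ be arbitrary, let $\pi$ be a plan with marginals $a$, and put $\zeta=\|a-a^b\|_1+\langle r,\pi\rangle$. Let $y(p)\ge0$ be the flow of $\pi$ on the edge of color $1$ at the terminal $p$. Then $\beta\ge1-C\zeta$, and for all blocks $A$ and tree edges $e$,
$$|y(A)-b_A|\le C\zeta,\qquad|f_e-y(A_e)|\le C\zeta .$$
\item In the setting of (b), $|\bar\pi(\{\xi_e\})-f_e|\le C\zeta$ for every plain edge $e$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $x\in T_A$ with $A\in\cA_i$. If $x$ is odd, the sets $A_e$ of its two edges partition $A$. If $x$ is even, the sets $A\setminus A_e$ of its edges partition $A\setminus\{x\}$. In both cases, the flows $y(A_e)$ give
\begin{equation}\label{eq:balance}
F_i(x)=\big(\deg_{T_A}(x)-1\big)b_A+y(x).
\end{equation}
Inserting this in \eqref{eq:marg} yields \eqref{eq:images}. Under the additional assumptions, all flows lie in $[0,1/(2d)]$, so that the diagonal masses are nonnegative.

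(b) The tuples that are not tight have total mass at most $4k\zeta$. Hence $\|\beta-\sigma F_i-a_i^b\|_1\le C\zeta$ for $i\le3$. If $x\notin V$, then by (D3) some color $j$ is absent at $x$, so that $F_j(x)=0$ and $a_j^b(x)=1$. If $x\in V$, then $F_1(x)=y(x)$ and $a_1^b(x)=1$ by (D1). It follows that $\|\beta-1-y\|_1\le C\zeta$. Therefore \eqref{eq:balance} holds up to errors whose absolute values have sum at most $C\zeta$.

Multiply \eqref{eq:balance} by $\sigma(x)$ and sum over $T_A$. The left-hand side vanishes, and \eqref{eq:count} gives $0=-b_A+y(A)+O(\zeta)$. Next, sum only over the component $S$ of $T_A-e$ that contains the even endpoint. The left-hand side is then $f_e$. Moreover, $\sum_S\sigma=1$ and $\sum_S\sigma\deg_{T_A}=1$, so that $b_A$ drops out and $f_e=y(A_e)+O(\zeta)$.

(c) We show that $\x_e$ is the only tight tuple with mean $\xi_e$. Measured in pixels, the mean of a tight tuple has $\ell^1$-distance at most one from its center. Tight tuples with odd center are diagonal and their means are pixels, unlike $n\xi_e$. Even centers other than $x$ have $\ell^1$-distance at least $2-1/k$ from $n\xi_e$. Finally, the tight tuples with center $x$ are the diagonal one and the $\x_{e'}$ for tree edges $e'$ at $x$, and these have distinct means. This also shows that $f_e=\pi(\x_e)$. The other tuples contribute at most $4k\zeta$.
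\end{proof}

We also need a standard rounding procedure \cite{AWR,LHCJ}.

\begin{Lemma}\label{le:round}
If $\pi$ is a plan with marginals $a$, and $a'$ are nonnegative marginals with a common mass, there is a plan $\pi'$ with marginals $a'$ and $\|\pi'-\pi\|_1\le C\|a'-a\|_1$. In particular, $|\langle r,\pi'-\pi\rangle|\le Cn^2\|a'-a\|_1$.
\end{Lemma}

\begin{proof}
Multiply $\pi(\x)$ by $\prod_i\min\{1,a_i'(x_i)/a_i(x_i)\}$. This removes mass at most $\|a'-a\|_1$ and leaves marginals bounded by $a'$. Then add any plan whose marginals are the deficits; its mass is at most $2\|a'-a\|_1$.
\end{proof}

Our systems are built from \emph{wheels}. A wheel with $s$ pairs has terminals $p^1,q^1,\dots,p^s,q^s$. Its blocks of color $2$ are $\{p^l,q^l\}$ and its blocks of color $1$ are $\{q^l,p^{l+1}\}$, where $p^{s+1}=p^1$. If all these blocks have the same right-hand side, a solution is constant on the $p$'s and constant on the $q$'s. We draw the terminals in this order on a horizontal line and join neighbors along the line. The block $\{q^s,p^1\}$ is joined by a \emph{return path} below the line. Trees of color $3$ reach the $p$'s from above and the $q$'s from below; see Figure~\ref{fig:wheel}.

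\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.9,line width=1pt]
\draw[red] (3,0)--(4,0) (5,0)--(6,0) (7,0)--(8,0)--(8,-2)--(1,-2)--(1,0)--(2,0);
\draw[blue,double] (2,0)--(3,0) (4,0)--(5,0) (6,0)--(7,0);
\draw[dashed] (0,1)--(4,1)--(4,0) (2,1)--(2,0) (0,-1)--(5,-1)--(5,0) (3,-1)--(3,0)
 (6,0)--(6,1)--(9,1) (7,0)--(7,-1)--(9,-1);
\foreach \i in {2,...,7} \fill (\i,0) circle (3pt);
\node[below] at (2,-.05) {$p^1$}; \node[below] at (4,-.05) {$p^2$}; \node[below] at (6,-.05) {$p^3$};
\node[above] at (3,.05) {$q^1$}; \node[above] at (5,.05) {$q^2$}; \node[above] at (7,.05) {$q^3$};
\node[left] at (0,1) {in}; \node[left] at (0,-1) {in};
\node[right] at (9,1) {out}; \node[right] at (9,-1) {out};
\end{tikzpicture}
\caption{A wheel with three pairs in the box $[0,9]\times[-2,1]$, before dilation. The terminals are $(2,0),\dots,(7,0)$. Colors $1$, $2$, $3$ are solid, double and dashed. The incoming wires reach $p^1,p^2$ and $q^1,q^2$, and the outgoing wires start at $p^3$ and $q^3$.}
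\label{fig:wheel}
\end{figure}

\begin{proof}[Proof of Theorems~\ref{th:robust} and~\ref{th:bary}]
This also completes the proof of Theorem~\ref{th:main}. We choose small constants in the following order: first $u>0$ depending on $d,k,\delta$, then $\kappa\in(0,u)$, then $c_1>0$, and finally $\theta$. We set $L=\lfloor c_1N\rfloor$ and take $n$ large.

\emph{Step 1: The system.} Take wheels numbered $0,\dots,L$. Wheel $0$ has a single pair $p_0,q_0$, and each other wheel has three pairs. Every wheel has two outgoing wires of color $3$, starting at the two terminals of its last pair. For $j\ge1$, wheel $j$ has two incoming wires of color $3$, as in Figure~\ref{fig:wheel}. The outgoing wires of wheel $j-1$ are joined to the incoming wires of wheel $j$, in either order, which gives two blocks of three terminals each. The outgoing wires of wheel $L$ simply end, which gives two singleton blocks.

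There is a vector $\omega\in\R^V$ with $\omega(p_0)=1$ and $\omega(A)=0$ for all blocks except the two singletons. On wheel $j$, it equals $\pm2^{-j}$ on the $p$'s and has the opposite value on the $q$'s. Let $y^0(p_0)=0$ and let $y^0=u$ at all other terminals. For a parameter $\tau$, put $b_A(\tau)=y^0(A)$, except that
$$b_{\{p\}}(\tau)=u+\tau\operatorname{sign}\omega(p)$$
for the two singletons. For $0\le t\le u$, the vector $y^0+t\omega$ solves the system with $\tau=2^{-L}t$, and it is at least $u/2$ outside wheel $0$.

\emph{Step 2: The histograms.} Arrange the boxes of the wheels in rows that run alternately from left to right and, mirrored, from right to left. Consecutive boxes in a row abut. At the end of a row, the two wires make a nested U-turn into the next row. If $d\ge3$, fill parallel planes one after the other, where consecutive planes are adjacent and are traversed in opposite orders, and let the two wires step from each plane to the next. For small $c_1$, the dilated drawing fits into one half of $G$ and has $O(L)$ vertices.

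We lead the return path of wheel $0$ into the other half of $G$ and let it wind there through at least $N/C$ even pixels. This part of the return path is called the \emph{coil}. Its edges are plain. At each of its even vertices, one edge has $A_e=\{p_0\}$ and the other has $A_e=\{q_0\}$.

Write $a(\tau)=a^{b(\tau)}=a(0)+\tau g$. The vector $g$ is bounded, vanishes for the first two marginals, and is supported on the two outgoing wires of wheel $L$, which have bounded length. All marginals $a_i(\tau)$ have the same mass $M=N+y^0(V)$. We define
$$\bar\mu_i=a_i(-\kappa)/M.$$
All degrees are at most three and $b_A(-\kappa)\in\{u,2u,3u,u\pm\kappa\}$. By \eqref{eq:images}, each $\bar\mu_i$ takes at most $16$ values, and it is in $\cH_{\delta/2}$ for small $u$. Let $\mu$ satisfy \eqref{eq:ball} and put $a=M\mu$. Then
$$\varepsilon:=\|a-a(-\kappa)\|_1\le2\theta n^{-2}.$$
Hence $\mu_i\in\cH_\delta$, and we may assume $\frac12\le a_i\le\frac32$.

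\emph{Step 3: Structure of plans.} Let $\pi$ have marginals $a$. We apply Lemma~\ref{le:encode}(b) with $b(-\kappa)$, so that $\zeta=\varepsilon+\langle r,\pi\rangle$, and we define
$$t=t(\pi)=\min\{y(p_0),u\}\in[0,u].$$
By the blocks of colors $1$ and $2$, there are numbers $t_j$ such that $y-y^0$ equals $t_j+O(\zeta)$ on the $p$'s of wheel $j$ and $-t_j+O(\zeta)$ on its $q$'s. We can take $t_0=t$, because $y(q_0)\ge0$ implies $y(p_0)\le u+C\zeta$. The blocks of color $3$ give $t_j=\pm t_{j-1}/2+O(\zeta)$, with the same signs as for $\omega$. Errors are halved at each step, so that, uniformly in $L$,
\begin{equation}\label{eq:structure}
|y-y^0-t\omega|\le C\zeta\ \text{ on }V,\qquad|f_e-(y^0+t\omega)(A_e)|\le C\zeta\ \text{ for all }e.
\end{equation}
One of the singletons $\{p\}$ has $\omega(p)>0$. There $y(p)=u-\kappa+O(\zeta)$, whereas \eqref{eq:structure} gives $y(p)\ge u-C\zeta$. Thus
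\begin{equation}\label{eq:lower}
\kappa\le C\zeta .
\end{equation}

For $|\tau|\le2\kappa$, let $W(\tau)$ be the minimum of $\langle r,\cdot\rangle$ over plans with marginals $a+(\tau+\kappa)g$. This function is convex. Rounding $\pi[y^0]$ by Lemma~\ref{le:round} gives $W(0)\le Cn^2\varepsilon\le C\theta$. On the other hand, \eqref{eq:lower} gives $W(-\kappa)\ge\kappa/C-\varepsilon$. For small $\theta$ we conclude that $W(-\kappa)>W(0)$, and by convexity,
\begin{equation}\label{eq:slope}
W(\tau)>W(-\kappa)\qquad\text{for }-2\kappa\le\tau<-\kappa .
\end{equation}
We also have $W(-\kappa)\le C\kappa$. Indeed, the marginals $a(0)$ of $\pi[y^0]$ can be changed to $a(-\kappa)$ by moving total mass $O(\kappa)$ from diagonal triples $(x,x,x)$ to triples $(x,x,x')$ with $|x-x'|\le C$. On these, $r\le C$. Rounding to the marginals $a$ adds at most $C\theta$.

Call a plan $\pi$ with marginals $a$ \emph{good} if $\langle r,\pi\rangle\le W(-\kappa)+\kappa$. Then $\zeta\le C\kappa$. Let $\pi^\flat$ be obtained from a good plan $\pi$ by replacing its tight part with $\Pi(\beta,f)$. This changes neither the marginals nor $\langle r,\cdot\rangle$, and it only affects tight tuples whose center lies on at least two trees. Since $\beta\ge1-C\kappa$ and $f_e\le Cu$, all diagonal masses of $\pi^\flat$ are at least $\frac12$. In particular, $\pi^\flat$ is a plan. Finally, let
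$$z=\pi[y^0+\omega]-\pi[y^0].$$
This signed measure is carried by tight tuples, has bounded entries, and has marginals $2^{-L}g$. It satisfies $z(\x_e)=\omega(A_e)$, and it vanishes on the diagonal over the coil.

\emph{Step 4: Optimal plans have $t\le C\kappa$.} Let $\pi$ be optimal, hence good. If $z(\x_e)>0$, then $A_e$ contains $p_0$ or a terminal outside wheel $0$. By \eqref{eq:structure},
$$\pi^\flat(\x_e)=f_e\ge\min\{t,u/2\}-C\kappa .$$
If $t$ exceeded a sufficiently large multiple of $\kappa$, then $\pi^\flat$ would be positive wherever $z$ is. For small $s>0$, the measure $\pi^\flat-sz$ would then be a plan with marginals $a-s2^{-L}g$ and $\langle r,\pi^\flat-sz\rangle=W(-\kappa)$. This contradicts \eqref{eq:slope}.

\emph{Step 5: Regularized plans have $t>u/8$.} Let $n^{kd+3}\le\eta\le2^L$, and let $\pi$ be $M$ times the regularized coupling. It minimizes $\langle r,\pi\rangle+\epsilon\Psi(\pi)$ over plans with marginals $a$, where in the quadratic and the entropic case, respectively,
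$$
\Psi(\pi)=\sum_{\x}\frac{\pi(\x)^2}{\prod_ia_i(x_i)},\quad\epsilon=\frac{n^2M^{k-1}}{\eta},
\qquad\text{and}\qquad
\Psi(\pi)=\sum_{\x}\pi(\x)\log\pi(\x),\quad\epsilon=\frac{n^2}{\eta}.
$$
In both cases $\epsilon|\Psi|\le Cn^2N^k/\eta\le C/n$ on these plans. Comparison with an optimal plan shows that $\pi$ is good.

Suppose that $t=t(\pi)\le u/8$, and put $\hat\pi=\pi^\flat+\frac u2z$. All entries of $y^0+(t+u/2)\omega$ are at least $3u/8$. If $z(\x_e)\ne0$, then $A_e\ne\emptyset$, and \eqref{eq:structure} gives $\hat\pi(\x_e)\ge3u/8-C\kappa>0$. The diagonal masses are at least $\frac12-Cu$. Hence $\hat\pi$ is a plan, and $\langle r,\hat\pi\rangle=\langle r,\pi\rangle$.

We compare $\Psi(\hat\pi)$ with $\Psi(\pi)$. At each even vertex of the coil, the masses of the two tuples $\x_e$ change, up to errors $O(\kappa)$, from $(t,\,u-t)$ to $(u/2+t,\,u/2-t)$. In the quadratic case, both tuples have weight $1/\prod_ia_i(x_i)=(1+u)^{-1}+O(\varepsilon)$. For $\varphi(s)=s^2$ and $\varphi(s)=s\log s$, strict convexity gives
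$$
\min_{0\le t\le u/8}\big[\varphi(t)+\varphi(u-t)-\varphi(u/2+t)-\varphi(u/2-t)\big]>0 .
$$
By uniform continuity, for small $\kappa$, each such vertex lowers $\Psi$ by a positive amount depending only on $u$. In total, the coil lowers $\Psi$ by at least $3c_2N$, where $c_2>0$ depends only on $u,d,k$. Only $O(L)$ other entries change. They lie in $[0,2]$ and contribute $O(L)$, which is at most $c_2N$ for small $c_1$.

The marginals of $\hat\pi$ differ from $a$ by $O(2^{-L})$. Lemma~\ref{le:round} yields a plan $\tilde\pi$ with marginals $a$ and $\|\tilde\pi-\hat\pi\|_1\le C2^{-L}$. As both functions $\varphi$ are $\frac12$-H\"older on $[0,2]$, this changes $\Psi$ by at most $CN^k2^{-L/2}=o(1)$. Altogether, using $\epsilon\ge n^22^{-L}$,
$$
\langle r,\tilde\pi-\pi\rangle+\epsilon\big(\Psi(\tilde\pi)-\Psi(\pi)\big)\le Cn^22^{-L}-\epsilon\, c_2N<0
$$
for large $n$. This contradicts the minimality of $\pi$.

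\emph{Step 6: Conclusion.} There are at least $N/C$ coil edges $e$ with $A_e=\{p_0\}$, and their points $\xi_e$ are distinct. By Lemma~\ref{le:encode}(c) and \eqref{eq:structure}, a good plan satisfies $\bar\pi(\{\xi_e\})=t(\pi)+O(\kappa)$ at each of them. By Steps 4 and 5, the masses that a regularized and an exact barycenter give to each such point differ by at least $u/(16M)$. Hence the barycenters have distance at least $u/C$, and so do the couplings. In particular, $\gamma^\eta$ does not solve \eqref{MOT} for $\eta=2^L$, so that $\eta^*>2^L$. It remains to choose $\theta\le u/C$ so small that $e^{\theta N}\le2^L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unstable}]
In the preceding construction, take $\mu=a(0)/M$ and $\mu'=a(2^{-L}u/2)/M$. They have distance $O(2^{-L})$. The plans $\pi[y^0]$ and $\pi[y^0+\frac u2\omega]$ have these marginals, up to the factor $M$, and are carried by tight tuples. Hence every optimal plan for either problem is carried by tight tuples, and Lemma~\ref{le:encode} applies with $\zeta=0$. The two systems have the unique solutions $y^0$ and $y^0+\frac u2\omega$. At each $\xi_e$ for a coil edge with $A_e=\{p_0\}$, barycenters of $\mu$ therefore have mass $0$, whereas barycenters of $\mu'$ have mass $u/(2M)$.
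\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:universal}]
We first reduce the coefficients. Choose the smallest $\ell\ge1$ such that all $|H_{ij}|<2^\ell$. Introduce variables $s_{j,l}\in[0,1]$ for $0\le l\le\ell$, with $s_{j,0}=s_j$ and equations $s_{j,l-1}=2s_{j,l}$. Divide the original equations by $2^\ell$ and expand their coefficients in binary. This exhibits $Q$ as a coordinate projection of a set of the same form and of polynomial size. We may therefore assume that $H_{ij}\in\{0,\pm1,\pm2\}$ and that no row or column of $H$ vanishes.

For variable $j$, take a wheel with $|H_{ij}|$ pairs for each equation $i$, and give its blocks the right-hand side $u>0$. Its solutions equal $us_j$ on the $p$'s and $u(1-s_j)$ on the $q$'s, where $s_j\in[0,1]$. Equation $i$ receives two blocks of color $3$. The first contains the $p$'s of its pairs with $H_{ij}>0$ and the $q$'s of its pairs with $H_{ij}<0$. The second contains their partners. If $n_i^+$ and $n_i^-$ count these two kinds of pairs, the right-hand sides are $u(h_i+n_i^-)$ and $u(n_i^+-h_i)$. Either block then expresses the equation $(Hs)_i=h_i$, so that the solutions of the system correspond bijectively to $Q$.

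Draw the wheels in separate horizontal bands. For each equation, draw two vertical lines of color $3$ across all bands, and place the pairs of that equation between them. Within a band, join the $p$'s of these pairs to a horizontal spur above the terminals, and the $q$'s to a spur below. Extend one spur to the left line and the other to the right line, according to the sign of $H_{ij}$. Return paths pass below the spurs and around all vertical lines. This is a drawing of polynomial size.

Choose $u$ to be a small rational multiple of $1/|V|$, depending on $\delta$. As $Q\ne\emptyset$, the marginals $a^b$ have a common mass $M$, and $\mu_i=a_i^b/M\in\cH_\delta$. By Lemma~\ref{le:encode}(a), every solution $y$ gives an optimal plan $\pi[y]$, and all optimal plans are carried by tight tuples. By Lemma~\ref{le:encode}(b) with $\zeta=0$, the flows of every optimal plan are $y(A_e)$ for some solution $y$. On the return path of wheel $j$, choose a plain edge $e$ with $A_e=\{p^1\}$; there is one at the midpoint of every dilated edge. With $\xi_j=\xi_e$, Lemma~\ref{le:encode}(c) shows that the barycenter has mass $us_j/M$ at $\xi_j$. The claim follows with $\lambda=u/M$.
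\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{ABM} E.~Anderes, S.~Borgwardt, and J.~Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. \emph{Math. Methods Oper. Res.}, 84(2):389--409, 2016.

\bibitem{BBPP} W.~W. Bein, P.~Brucker, J.~K. Park, and P.~K. Pathak. A Monge property for the $d$-dimensional transportation problem. \emph{Discrete Appl. Math.}, 58(2):97--109, 1995.

\bibitem{BCCNP} J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e. Iterative Bregman projections for regularized transportation problems. \emph{SIAM J. Sci. Comput.}, 37(2):A1111--A1138, 2015.

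\bibitem{BSR} M.~Blondel, V.~Seguy, and A.~Rolet. Smooth and sparse optimal transport. \emph{Proceedings of Machine Learning Research}, 84:880--889, 2018.

\bibitem{BP} S.~Borgwardt and S.~Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. \emph{J. Comb. Optim.}, 41:736--761, 2021.

\bibitem{CCE} G.~Carlier, E.~Chenchene, and K.~Eichinger. Wasserstein medians: robustness, PDE characterization, and numerics. \emph{SIAM J. Math. Anal.}, 56, 2024.

\bibitem{CSM} R.~Cominetti and J.~San~Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Programming}, 67:169--187, 1994.

\bibitem{DO} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.}, 17(3):806--821, 2006.

\bibitem{DF} M.~E. Dyer and A.~M. Frieze. Planar 3DM is NP-complete. \emph{J. Algorithms}, 7(2):174--184, 1986.

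\bibitem{F} M.~P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. \emph{Preprint arXiv:2611.01584}, 2026.

\bibitem{FKPS} M.~P. Friedlander, S.~Kubal, Y.~Plan, and M.~S. Scott. Average-case thresholds for exact regularization of linear programs. \emph{Preprint arXiv:2510.13083}, 2025.

\bibitem{GS} W.~Gangbo and A.~\'Swi\c{e}ch. Optimal maps for the multidimensional Monge--Kantorovich problem. \emph{Comm. Pure Appl. Math.}, 51(1):23--45, 1998.

\bibitem{GN} A.~Gonz\'alez-Sanz and M.~Nutz. Quantitative convergence of quadratically regularized linear programs. \emph{Preprint arXiv:2408.04088}, 2024.

\bibitem{LHCJ} T.~Lin, N.~Ho, M.~Cuturi, and M.~I. Jordan. On the complexity of approximating multimarginal optimal transport. \emph{J. Mach. Learn. Res.}, 23(65):1--43, 2022.

\bibitem{MM} O.~L. Mangasarian and R.~R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM J. Control Optim.}, 17(6):745--752, 1979.

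\bibitem{R} R.~T. Rockafellar. The elementary vectors of a subspace of $\R^N$. In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, 1969.

\bibitem{SW} F.~C.~R. Spieksma and G.~J. Woeginger. Geometric three-dimensional assignment problems. \emph{European J. Oper. Res.}, 91(3):611--618, 1996.

\bibitem{W} J.~Weed. An explicit analysis of the entropic penalty in linear programming. \emph{Proceedings of Machine Learning Research}, 75:1841--1855, 2018.

\end{thebibliography}
\end{document}
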